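# A short derivation of the sampling error distribution for the ensemble Kalman filter update with Gaussian forecast and exact observations

Claude

*Autonomous unpublished manuscript*

**Abstract** The ensemble Kalman filter (EnKF) computes its gain from a finite sample, so its update differs from that of the Kalman filter. Kovalenko, Mannseth and Nævdal derived the distribution of the Euclidean norm of this difference for one update step. They assumed a Gaussian forecast with no error in its mean, error-free linear observations, and an ensemble size $N_e$ exceeding the number of observations $N_d$ by at least two. Their derivation uses Wishart and matrix normal distributions and an integral over positive definite matrices. We give a short, self-contained proof that needs none of these. One orthogonal projection exhibits the error as a normal vector divided by an independent $\chi$ variable. The published formula results when the ensemble covariance is taken about the true mean. When it is taken about the sample mean, the same proof shows that the number of degrees of freedom in the formula must be $N_e-N_d$ instead of $N_e-N_d+1$.

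## 1 Introduction

Data assimilation adjusts an uncertain model state, such as that of a reservoir, to measured data. Let the state have forecast distribution $\mathcal N(\theta^f,C)$ on $\mathbb R^M$, and let $d\in\mathbb R^{N_d}$ be an error-free observation of it through a matrix $H$. The Kalman filter [9] gives the posterior mean and covariance as

$$\theta^a=\theta^f+K\delta,\qquad C^a=(I-KH)C, \tag{1}$$

where

$$\delta=d-H\theta^f,\qquad C_H=HCH^T,\qquad K=CH^TC_H^{-1}. \tag{2}$$

The ensemble Kalman filter (EnKF) of Evensen [7] replaces $C$ by an estimate $\tilde C$ formed from $N_e$ samples. Started from the correct forecast mean, it returns

$$\bar\theta^a=\theta^f+\tilde K\delta,\qquad \tilde K=\tilde CH^T(H\tilde CH^T)^{-1}. \tag{3}$$

The difference $\bar\theta^a-\theta^a$ is the sampling error of the update.

For noisy observations, non-asymptotic error bounds are given in [2] for one step and in [4] over many steps. For exact observations, Kovalenko, Mannseth and Nævdal studied the distribution itself, first for an energy norm of the error [10] and then for the Euclidean norm [11, Theorem 2]. The latter theorem is the subject of this paper.

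The proof in [11] starts from the conditional distribution of a block of a possibly singular Wishart matrix. It then splits the error by spectral projections, uses the distribution of a quadratic form in an inverted Wishart matrix, and reduces an integral over positive definite matrices to a scalar one.

The shortest alternative known to us comes from regression theory. The gain $\tilde K$ is a matrix of least squares coefficients, and for Gaussian samples such matrices have a matrix $t$ distribution, by a result of Kshirsagar [12]. Quoting that result settles the problem but only moves the work elsewhere. Written out, the regression argument has three stages [3, 14]:

1. The centered sample is transformed into $N_e-1$ independent vectors.
2. The coefficients are shown to be conditionally normal, with a covariance that involves the inverse of a random Gram matrix.
3. The distribution of a quadratic form in that inverse is found by a change of coordinates, the Schur complement formula and a projection.

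Closely related calculations appear in randomized linear algebra; see [1, Section 3.1], [6] and, for the third stage, [15, Section 2.4].

Our observation is that the projection which ends the third stage can be applied to the update directly. It produces a single vector $r\in\mathbb R^{N_e}$, and the error is a constant times $Ur/\|r\|^2$, where $U$ is a Gaussian matrix independent of $r$. The direction of $r$ gives a normal numerator and its length gives a $\chi$ denominator. There is no need to transform the sample, to find the distribution of the gain, or to compute any entry of a random inverse.

The individual devices are classical. The change of coordinates and the distribution of $\|r\|^2$ are borrowed from the third stage above. Expressing one regression coefficient through the residual of its regressor is the idea of Yule, Frisch, Waugh and Lovell [16, 8, 13]; see also [5, Chapter 7]. The distribution of the error vector can be deduced from [12]. Our contribution is the shorter proof, together with a correction of the degrees of freedom in [11].

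Section 2 lists the three elementary facts that we use. Section 3 derives the distribution of the error vector and then that of its norm. Section 4 gives two examples, and Section 5 concludes.

## 2 Some properties of normal vectors

We write $(u,v)$ for the Euclidean inner product and $\|u\|$ for the corresponding norm.

**(N1)** Jointly normal vectors that are uncorrelated are independent.

**(N2)** If $y\sim\mathcal N(0,I_n)$ and $L\subset\mathbb R^n$ is a fixed subspace of dimension $k<n$, then the squared length of the projection of $y$ onto $L^\perp$ has distribution $\chi^2_{n-k}$. In particular, $y\notin L$ almost surely.

**(N3)** If the columns of a matrix $U$ are independent $\mathcal N(0,S)$ vectors and $w$ is a fixed unit vector, then $Uw\sim\mathcal N(0,S)$.

Property (N2) holds because the coordinates of $y$ in any orthonormal basis are independent standard normal variables. Property (N3) holds because $Uw$ is centered normal with covariance $\sum_i w_i^2S=S$.

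## 3 Distribution of the sampling error

Let $\theta_1,\dots,\theta_{N_e}$ be independent samples from $\mathcal N(\theta^f,C)$, and put

$$X=(\theta_1-\theta^f,\dots,\theta_{N_e}-\theta^f).$$

We assume that $d$ is fixed, that $C_H$ is invertible, and that $N_e>N_d\ge1$. By Eqs. 1 and 3,

$$\bar\theta^a-\theta^a=(\tilde K-K)\delta. \tag{4}$$

In [11], Eq. 4 is obtained by taking the sample mean to equal $\theta^f$. Independent samples do not have this property by themselves, and it can be imposed in two ways. We treat both together, recording the choice in a subspace $L_0\subset\mathbb R^{N_e}$.

**(A) Covariance about the true mean.** The vector $\theta^f$ is substituted for the sample mean, both in the update and in the covariance estimate. Here $L_0=\{0\}$.

**(B) Covariance about the sample mean.** The ensemble is translated to have mean $\theta^f$, which leaves the usual sample covariance unchanged. Here $L_0$ is spanned by $\mathbf 1=(1,\dots,1)^T$.

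In both cases

$$\tilde C=\frac{1}{N_e-1}X\Pi X^T, \tag{5}$$

where $\Pi$ is the orthogonal projection onto $L_0^\perp$. The scalar factor cancels in $\tilde K$. We set

$$q=(C_H^{-1}\delta,\delta),\qquad \nu=N_e-N_d+1-\dim L_0. \tag{6}$$

### 3.1 Distribution of the error vector

*Choice of coordinates.* For an invertible matrix $A$, replacing $H,d$ by $AH,Ad$ turns $K,\tilde K,\delta$ into $KA^{-1},\tilde KA^{-1},A\delta$. The error, $C^a$ and $q$ are therefore unchanged. Take $A=QC_H^{-1/2}$, where $Q$ is orthogonal and maps $C_H^{-1/2}\delta$ to $\sqrt q\,e_1$, with $e_1$ the first coordinate vector. We may thus assume that

$$C_H=I,\qquad \delta=\sqrt q\,e_1. \tag{7}$$

The rows $y_1^T,\dots,y_{N_d}^T$ of $Y=HX$ are now independent standard normal vectors in $\mathbb R^{N_e}$. By (N2), applied to one row after another, they are almost surely linearly independent modulo $L_0$. Hence $Y\Pi Y^T$ is invertible and $\tilde K$ is well defined.

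*The projection.* Let $r$ be the orthogonal projection of $y_1$ onto $L^\perp$, where

$$L=L_0+\operatorname{span}(y_2,\dots,y_{N_d}),\qquad \dim L^\perp=\nu .$$

Since $(y_1,r)=\|r\|^2$ and $(y_j,r)=0$ for $j\ge2$,

$$Yr=\|r\|^2e_1. \tag{8}$$

By construction, $r$ is a combination $Y^Tv$ of the $y_j$ plus an element of $L_0$, and $\Pi r=r$. Hence $r=\Pi Y^Tv$. The definition of $\tilde K$ reads $\tilde KY\Pi Y^T=X\Pi Y^T$, and multiplying it by $v$ gives

$$\tilde KYr=Xr. \tag{9}$$

With $U=X-KY$, Eqs. 7–9 yield

$$(\tilde K-K)\delta=\frac{\sqrt q}{\|r\|^2}\,(\tilde K-K)Yr=\frac{\sqrt q}{\|r\|}\;U\frac{r}{\|r\|}. \tag{10}$$

*The two factors.* The vector $y_1$ is independent of $y_2,\dots,y_{N_d}$. Conditioning on the latter and using (N2), we get $z=\|r\|^2\sim\chi^2_\nu$.

By Eq. 2, $(I-KH)CH^T=0$. Thus $U=(I-KH)X$ is uncorrelated with $Y=HX$, and so independent of it by (N1). The same identity shows that the columns of $U$, which are independent and centered normal, have covariance $(I-KH)C(I-KH)^T=C^a$.

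Given $Y$, the unit vector $r/\|r\|$ is fixed, so $\eta=Ur/\|r\|$ has conditional distribution $\mathcal N(0,C^a)$ by (N3). This distribution does not depend on $Y$. Hence $\eta$ is independent of $Y$, and therefore of $z$. In view of Eq. 10, we have proved the following.

**Theorem 1** *Let the ensemble consist of $N_e>N_d$ independent samples from $\mathcal N(\theta^f,C)$, let the observations be error-free, and let $C_H$ be invertible. Then, almost surely,*

$$\bar\theta^a-\theta^a=\sqrt{\frac{(C_H^{-1}\delta,\delta)}{z}}\;\eta, \tag{11}$$

*where $\eta\sim\mathcal N(0,C^a)$ and $z\sim\chi^2_\nu$ are independent. Here $\nu=N_e-N_d+1$ in case (A), and $\nu=N_e-N_d$ in case (B).*

### 3.2 Distribution of the Euclidean norm

We return to the original coordinates and specialize to the setting of [11], where $C$ is positive definite, $N_d<M$ and $H=(I\;\;0)$. Then

$$C=\begin{pmatrix}C_H&C_1^T\\ C_1&C_2\end{pmatrix},\qquad C^a=\begin{pmatrix}0&0\\0&C_{2,2}\end{pmatrix},\qquad C_{2,2}=C_2-C_1C_H^{-1}C_1^T .$$

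Let $\lambda_1,\dots,\lambda_{M-N_d}$ be the eigenvalues of $C_{2,2}$, repeated according to multiplicity. They are the coefficients $\sigma_i^2$ in [11, Eq. 30]. Writing $\eta$ in an orthonormal eigenbasis of $C^a$ gives

$$\|\eta\|^2=\sum_{i=1}^{M-N_d}\lambda_i\xi_i^2,$$

with independent standard normal $\xi_i$. This is, by definition, the generalized $\chi^2$ distribution $\chi^2_{C_{2,2}}$ of [11].

For $\delta\neq0$, Eq. 11 shows that the event $\|\bar\theta^a-\theta^a\|^2<\varepsilon$ is the event $\|\eta\|^2<z\varepsilon/q$. Since $\eta$ and $z$ are independent, we obtain the main result, in which $p$ denotes a probability density.

**Theorem 2** *In addition to the assumptions of Theorem 1, let $C$ be positive definite, $N_d<M$, $H=(I\;\;0)$ and $\delta\ne0$. Then, for every $\varepsilon>0$,*

$$P\big(\|\bar\theta^a-\theta^a\|^2<\varepsilon\big)=\int_0^\infty p_{\chi^2_\nu}(z)\int_0^{\frac{z\varepsilon}{(C_H^{-1}\delta,\delta)}}p_{\chi^2_{C_{2,2}}}(y)\,dy\,dz, \tag{12}$$

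*with $\nu=N_e-N_d+1$ in case (A), and $\nu=N_e-N_d$ in case (B).*

If $\delta=0$, the error vanishes.

**Remark 1** In case (A), Eq. 12 is exactly the published formula [11, Eq. 33]. The derivation in [11], however, gives $\tilde C$ a Wishart distribution with $N_e-1$ degrees of freedom, which is case (B). There the published value of $\nu$ is too large by one. The discrepancy arises in passing from Eq. 23 to Eq. 25 of [11]: with $n=N_e-1$ and $p=N_d$, the number $n-p+1$ equals $N_e-N_d$.

**Remark 2** In case (B), $X\mathbf 1$ and $X\Pi$ are uncorrelated because $\Pi\mathbf 1=0$. By (N1), the sample mean $\bar\theta^f$ is independent of $\tilde C$. Case (B) therefore also covers conditioning on $\bar\theta^f=\theta^f$. It likewise covers starting both filters from $\bar\theta^f$, as in the experiments of [11]. The theorems then hold conditionally on $\bar\theta^f$, with $\delta=d-H\bar\theta^f$.

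**Remark 3** The energy norm of [10] and [11, Theorem 1] is $\|C_{2,2}^{-1/2}u\|$, where $u$ is the unobserved part of the error. The matrix $C_{2,2}^{-1/2}$ turns the unobserved part of $\eta$ into a standard normal vector. Hence Eq. 12 holds for this norm with $\chi^2_{M-N_d}$ in place of $\chi^2_{C_{2,2}}$.

## 4 Examples

The following closed-form calculations show how much the choice between (A) and (B) matters.

### 4.1 Example 1

Take $M=2$, $N_d=1$, $N_e=3$, $C=I$ and $\delta=1$, so that the condition $N_e>N_d+1$ of [11] holds. By Theorem 1, the nonzero component of the error is $\xi/\sqrt z$, with $\xi$ standard normal and independent of $z$.

In case (B), $z\sim\chi^2_2$, so $P(z>t)=e^{-t/2}$ and

$$P\big(\|\bar\theta^a-\theta^a\|^2<1\big)=E\,e^{-\xi^2/2}=\frac1{\sqrt2}\approx0.707 .$$

In case (A), $z\sim\chi^2_3$, so $\xi/\sqrt z$ has the scaled Student density $2/(\pi(1+x^2)^2)$. The probability is then $1/2+1/\pi\approx0.818$. The published formula therefore cannot hold unchanged in case (B).

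### 4.2 Example 2

For $\nu>2$ we have $E(1/z)=1/(\nu-2)$. In the setting of Theorem 2, Eq. 11 then gives

$$E\,\|\bar\theta^a-\theta^a\|^2=\frac{(C_H^{-1}\delta,\delta)\,\operatorname{tr}C_{2,2}}{\nu-2}. \tag{13}$$

The first two experiments in [11] have $N_e-N_d=50$. The denominator in Eq. 13 is then $49$ in case (A) and $48$ in case (B), so the correction changes the mean squared error by about two percent.

## 5 Summary and outlook

We have derived the sampling error distribution for one EnKF update with a Gaussian forecast, a correct forecast mean, exact linear observations and $N_e>N_d$. The proof consists of the identity in Eq. 10 and three basic properties of normal vectors.

The proof also explains the number of degrees of freedom. Of the $N_e$ dimensions of the ensemble space, one is lost for each of the $N_d-1$ observations that carry no innovation in the coordinates of Eq. 7. One more is lost if the covariance is centered at the sample mean.

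Exactness of the observations is used in Eq. 9 and in the independence of $U$ and $Y$. Both generally fail once a fixed observation error covariance is added to the gains. Over several update steps, the ensemble members also cease to be independent Gaussian samples. These settings require further arguments and are not covered here.

## References

1. Ahfock, D., Astle, W.J., Richardson, S.: Statistical properties of sketching algorithms. arXiv:1706.03665 (2017)
2. Al Ghattas, O., Sanz-Alonso, D.: Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. arXiv:2208.03246 (2022)
3. Anderson, T.W.: *An Introduction to Multivariate Statistical Analysis*, 3rd edn. Wiley, Hoboken (2003)
4. Del Moral, P., Nasri, B., Rémillard, B.: Fluctuations and long-time stability of multivariate ensemble Kalman filters. arXiv:2601.17392 (2026)
5. Ding, P.: Linear model and extensions. arXiv:2401.00649 (2024)
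6. Epperly, E.N., Webber, R.J.: Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096 (2026)
7. Evensen, G.: Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. *J. Geophys. Res.* **99**, 10143–10162 (1994)
8. Frisch, R., Waugh, F.V.: Partial time regressions as compared with individual trends. *Econometrica* **1**, 387–401 (1933)
9. Kalman, R.E.: A new approach to linear filtering and prediction problems. *J. Basic Eng.* **82**, 35–45 (1960)
10. Kovalenko, A., Mannseth, T., Nævdal, G.: Error estimate for the ensemble Kalman filter analysis step. *SIAM J. Matrix Anal. Appl.* **32**, 1275–1287 (2011)
11. Kovalenko, A., Mannseth, T., Nævdal, G.: Sampling error distribution for the ensemble Kalman filter update step. *Comput. Geosci.* **16**, 455–466 (2012)
12. Kshirsagar, A.M.: Some extensions of the multivariate t-distribution and the multivariate generalization of the distribution of the regression coefficient. *Proc. Camb. Philos. Soc.* **57**, 80–85 (1961)
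13. Lovell, M.C.: Seasonal adjustment of economic time series and multiple regression analysis. *J. Am. Stat. Assoc.* **58**, 993–1010 (1963)
14. Muirhead, R.J.: *Aspects of Multivariate Statistical Theory*. Wiley, New York (1982)
15. Yang, Y.: When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective. arXiv:2611.40805 (2026)
16. Yule, G.U.: On the theory of correlation for any number of variables, treated by a new system of notation. *Proc. R. Soc. Lond. A* **79**, 182–193 (1907)
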